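# The word length needed by limited-memory conjugate subgradient methods without null steps

Claude

*Autonomous unpublished manuscript*

The space dilation method of Pham Trong Quat minimizes every coercive convex function, although it stores one direction and takes subgradients only at points accepted by its line search. We show that this convergence can require exponentially small steps. We construct piecewise linear convex problems of arbitrarily large condition number $\kappa$, with a fixed number of variables and pieces. From a whole box of starting points, the error cannot be halved unless the iterates are stored with $\Omega(\kappa^2)$ bits. This holds for every restart rule and all admissible step sizes. It also holds if the dilation is replaced by a shortest-vector problem over a fixed number of recent subgradients. In our model only the iterates are rounded, and subgradients are gradients of active pieces. On these problems the order $\kappa^2$ is exact, while null steps reduce it to $O(\log\kappa)$.

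## 1. Introduction

We study descent methods for the problem

$$\min_{x\in R^n} f(x), \tag{1}$$

where $f$ is the maximum of finitely many affine functions, called pieces, and

$$f(x)\to+\infty\quad\text{as }\|x\|\to\infty. \tag{2}$$

For a nonoptimal starting point $x^0$, let $E=f(x^0)-\min f$. Let $D$ be the diameter of $\{f\le f(x^0)\}$, and let $L$ be the largest norm of the gradient of a piece. We ask what is needed to halve the error $E$, in terms of the condition number

$$\kappa=LD/E\ge1 .$$

The conjugate subgradient methods of Wolfe [9] and Lemaréchal [5] search along the shortest convex combination of some earlier subgradients. If a search fails, they make a *null step*: the iterate stays in place, and a subgradient from the rejected trial point is used to correct the direction. Kiwiel's aggregate method [4] also makes null steps. So do the recent methods [3], [11], which take the shortest vector on a segment.

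Shor and Zhurbenko [8] change the direction by the space dilation operators

$$R_\beta(\xi)x=x+(\beta-1)\langle\xi,x\rangle\xi,\qquad\|\xi\|=1 .$$

Pham Trong Quat [7] combined the two approaches. His method dilates along the difference between the old direction and the new subgradient, and it solves no auxiliary problem. A step may have length zero, but subgradients from rejected trial points are never used. This is what we mean by the absence of null steps. He proved that the function values converge to the minimum for every convex $f$ satisfying (2).

We determine how much of this result survives when the iterates are rounded to $B$ bits and everything else is computed exactly.

- Theorem 1 shows that $B$ must be at least of order $\kappa^2$ in the worst case, in a dimension depending only on the parameters of the method. Thus no accuracy better than order $LD/\sqrt B$ can be guaranteed. Other tolerances, other admissible steps and shortest-vector problems of fixed size do not help.
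- Theorem 2 shows that $O(\kappa^2)$ bits suffice for suitably chosen steps, if the numbers of variables and pieces are bounded and $x^0$ is not extremely close to a hyperplane where two pieces agree.
- Theorem 3 shows that, for fixed $n$ and $D$, a version with null steps needs only $O(\log\kappa)$ bits.

A corollary concerns exact arithmetic. With the tolerances used in the numerical example of [7] and a fixed first trial step, that method can need $\Omega(\kappa^4)$ subgradients and $\Omega(\kappa^6)$ function values.

The closest earlier work is that of Asl and Overton [1]. They showed that the gradient method with an Armijo–Wolfe line search converges to a nonoptimal point of $a|x_1|+x_2+\dots+x_n$ when $a$ is large. They also suggested that some failures observed for smaller $a$ are due to limited precision. We borrow their observation that the Armijo condition contracts a zigzag across a kink, and their way of summing that condition. Xie [10] gave a piecewise linear convex function on which BFGS fails. These failure theorems hold in exact arithmetic, where the method of [7] always converges. We know of no earlier lower bound on the word length of a convergent method of this type.

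Our construction also uses the function $\max_j w_j$, familiar from the lower bounds of Nemirovski and Yudin [6]. The slow zigzag of segment updates is known from the Frank–Wolfe method [2]. The main task here is to show that no choice of steps and restarts avoids a long contracting zigzag.

Section 2 describes the algorithms and their behaviour on a test function. Section 3 contains the bounds, and Section 4 an example in three variables.

## 2. Algorithms

Fix $0<m_2<m_1<1$, $0<\beta<1$ and an integer $q\ge1$. By a *gradient at $x$* we mean the gradient of a piece active at $x$.

The coordinates of the iterates belong to a closed set $\mathbb F\subset R$, and $\mathrm{fl}$ rounds each coordinate to a nearest point of $\mathbb F$. Exact arithmetic is the case $\mathbb F=R$. The *$B$-bit formats* are the fixed-point set $2^{-B}Z$ and the floating-point set $\{k2^e:k,e\in Z,\ |k|<2^B\}$. Every nearest-point map on the line is nondecreasing and satisfies

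$$\mathrm{fl}(t-z)=t-\chi z\quad\text{for some }\chi\in[0,2],\qquad t\in\mathbb F,\ z\in R. \tag{3}$$

A *run* starts at $x^0\in\mathbb F^n$ and consists of *phases* of the following form.

STEP 0: Call the current point $x_0$. Take a gradient $g_0$ at $x_0$, and put $s_0=g_0$, $i=0$.

STEP 1: Either restart, by going to Step 0, or continue. The decision is arbitrary, except that we do not continue with $s_i=0$.

STEP 2: Choose any $\tau_i\ge0$ and any gradient $g_{i+1}$ at $x_{i+1}=\mathrm{fl}(x_i-\tau_is_i)$ such that

$$f(x_{i+1})\le f(x_i)-m_2\tau_i\|s_i\|^2, \tag{4}$$

$$\langle g_{i+1},s_i\rangle\le m_1\|s_i\|^2. \tag{5}$$

STEP 3: Compute $s_{i+1}$, increase $i$ by one and return to Step 1.

One of the following rules is used in Step 3 throughout the run. We write $s,g,s_+$ for $s_i,g_{i+1},s_{i+1}$.

RULE I (space dilation; here $q=1$). If $\langle g,s-g\rangle\ge0$, take any $s_+\in[s,g]$. Otherwise put $\xi=(s-g)/\|s-g\|$ and $s_+=R_\beta(\xi)^jg$, with any $j\ge1$ for which $\|s_+\|\le\|s\|$.

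RULE II (shortest vector). Choose a subset $G$ of the last $q$ gradients of the phase, with $g\in G$. Let $h$ be the shortest vector in $\mathrm{conv}(G\cup\{s\})$. Take any $s_+$ in this hull of the form $h+b(s-h)$ with $|b|\le\beta$.

The method of [7] follows Rule I with $\beta=\beta_2$. Its Step 5 gives a point of $[s,g]$ by [7, Lemma 4], and its Step 6 selects one admissible $j$. Its $k$-th phase ends when

$$\|s_i\|\le\varepsilon_k=\max\big\{\sqrt{f(x^{k-1})-f(x^k)},\ \delta_k\big\}, \tag{6}$$

or when the displacement or the decrease of $f$ within the phase exceeds a constant $\delta$. Here $x^k$ is the first point of the phase, and the positive numbers $\delta_k$ tend to zero. Rule II with $q=1$, $b=0$ is Wolfe's two-vector update.

TEST FUNCTION. Put $K=q+1$ and $a=(1+\beta)/2$. Let $\pi\in R^K$ be the probability vector $(a,1)/(1+a)$ for Rule I, and the uniform one for Rule II. Write $\pi_*=\min_l\pi_l$. An integer $d$ will be fixed in (15). Put

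$$n=K+d,\quad M=\lceil10\sqrt d/m_2\rceil,\quad u^*=(M+\tfrac13,M,\dots,M)\in R^K,\quad x^*=(u^*,0).$$

For $x=(u,w)\in R^K\times R^d$, $v=u-u^*$ and $0<\eta\le1$, define

$$\psi(u)=\max_lv_l-\langle\pi,v\rangle,\qquad F(x)=\psi(u)+\eta\max_jw_j,$$

$$f(x)=\max\{F(x),\ \eta\|x-x^*\|_\infty/M\}. \tag{7}$$

This function has $Kd+2n$ pieces, satisfies (2), and has minimum value $f(x^*)=0$. The pieces of $F$ have the gradients $(e_l-\pi,\eta e_j)$. We call $l$ the *first index* and $j$ the *second index* of such a gradient. Note that

$$\pi_*(\max_lv_l-\min_lv_l)\le\psi(u)\le\max_lv_l-\min_lv_l. \tag{8}$$

In the rest of this section, $f$ is given by (7) and the run starts in the box

$$U=\{(u,w):\ \|u-u^*\|_\infty\le\eta/8,\ \ w\in[1,5/4]^d\}.$$

Then $\eta\le f(x^0)\le3\eta/2$. An iterate $x$ is called *early* if $f(x)>f(x^0)/2$. By (4), all iterates preceding an early one are early.

The letters $c,C$ denote positive constants that depend only on $m_1,m_2,\beta,q$ and may change from line to line. The constants in Lemmas 2 and 3 are obtained without reference to $d$. We always assume that $\eta$ is sufficiently small in terms of these four parameters.

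LEMMA 1. *Let $x$ be an early iterate. Then $f=F$ near $x$. Both $\|x-x^*\|_\infty$ and the length of the path from $x^0$ to $x$ are at most $M/2$. Every direction formed at $x$ has the form*

$$s=(\sigma,\eta\nu),\qquad\sigma=\mu-\pi, \tag{9}$$

*where $\mu\in R^K$ and $\nu\in R^d$ are probability vectors.*

Proof. We use induction along the run. The earlier directions satisfy $\|s\|\ge\eta/\sqrt d$ by (9). By (3) and (4), the path has length at most

$$2\sum\tau\|s\|\le\frac{2\sqrt d}{\eta}\cdot\frac{f(x^0)}{m_2}\le\frac{3\sqrt d}{m_2}.$$

Hence $\|x-x^*\|_\infty\le5/4+3\sqrt d/m_2\le M/2$. The second term in (7) is therefore at most $\eta/2<f(x)$. Thus only pieces of $F$ are active, and (9) follows because both rules form convex combinations. ∎

Vectors of the form (9), and differences of two such vectors, have norm at most 2.

LEMMA 2. *Consider a step ending at an early point. Put $\Delta=\|s_+-s\|$, and let $G=\{g\}$ for Rule I. Then $\|s_+\|\le\|s\|$, and*

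$$s_+-s=\sum_{g'\in G}\lambda_{g'}(g'-s),\qquad\lambda_{g'}\ge0, \tag{10}$$

$$c\|s\|^2\le\Delta,\qquad c\Delta^2\le\|s\|^2-\|s_+\|^2+\eta^4, \tag{11}$$

$$|\langle g',s\rangle|\le C\Delta\quad\text{if }g'=g\text{ or }\lambda_{g'}>0. \tag{12}$$

Proof. We first examine Rule I. The $u$-parts of all the vectors involved are multiples of $(1,-1)/\sqrt2$. Denote the corresponding coordinate by a bar. With $A=\sqrt2\pi_2$, we have $\bar g\in\{A,-aA\}$, $\bar s\in[-aA,A]$ and $|\bar g|\ge\sqrt2/3$.

Condition (5) gives $\bar g\bar s\le m_1\bar s^2+\eta^2$. If $\bar g\bar s>0$, then $\bar s^2\le\bar g\bar s$. Hence $\bar g\bar s\le\eta^2/(1-m_1)$ in all cases, and

$$\langle g,g-s\rangle\ge\bar g(\bar g-\bar s)\ge\bar g^2/2,\qquad|\bar g-\bar s|\ge1/5 .$$

So the first alternative of Rule I does not occur, and the shortest vector $h$ of $[s,g]$ lies strictly between $s$ and $g$. We have

$$s_+=h+\beta^j(g-h)=h+b(s-h),\qquad-1\le b\le0 .$$

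From $\langle h,g-s\rangle=0$ and (9) we get $|\bar h(\bar g-\bar s)|\le\eta^2$, so $|\bar h|\le5\eta^2$. Therefore $\bar s_+$ lies within $5\eta^2$ of the set

$$\Gamma=\{\beta^kA,\ -\beta^kaA:\ k=0,1,\dots\}.$$

The same is true of $\bar s$, since $s$ is either a gradient or the result of the preceding step. Thus $y=\bar s-\bar h$ and $by=\bar s_+-\bar h$ both lie within $10\eta^2$ of $\Gamma$.

A negative ratio of two elements of $\Gamma$ has the form $-a^{\pm1}\beta^k$ with $k\in Z$. Since $\beta\le a^2$, no such ratio belongs to the open interval $(-1/a,-a)$. This interval contains $[-1,-(1+a)/2]$. Consequently either $|b|\le(1+a)/2$ or $|y|\le C\eta^2$. In the latter case $\Delta\le2\|s-h\|\le20|y|\le C\eta^2$.

We now treat both rules together. In each, $s_+=h+b(s-h)$ with $-1\le b\le\beta$, so $\Delta=(1-b)\|s-h\|$. Writing $h$ as a convex combination of $s$ and $G$ gives (10). Optimality of $h$ gives $\langle z-h,h\rangle\ge0$ for $z\in G\cup\{s\}$, with equality for each $z$ of positive weight. Hence

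$$\|s\|^2-\|s_+\|^2\ge(1-b^2)\|s-h\|^2\ge0 .$$

This proves the second inequality in (11), because either $|b|\le(1+a)/2$ or $\Delta\le C\eta^2$. Next, for $g'\in G$,

$$|\langle g'-s,s\rangle-\langle g'-h,h\rangle|=|\langle g'-s-h,s-h\rangle|\le4\|s-h\| .$$

For $g'=g$, this and (5) give $(1-m_1)\|s\|^2\le\langle s-g,s\rangle\le4\|s-h\|$. For $\lambda_{g'}>0$, it gives $|\langle g'-s,s\rangle|\le4\|s-h\|$. The remaining assertions follow. ∎

Let $\lambda_i$ be the sum of the coefficients in (10) at step $i$. Since $|G|<K$, some first index $l$ is absent from $G$. The $l$-th coordinate of $s_+-s$ is then $-\lambda_i\mu_l$. If $\|s_i\|\le\pi_*/4$, then $\mu_l\ge\pi_*/2$, and therefore

$$\Delta/2\le\lambda_i\le2\Delta/\pi_*\le4\|s_i\|/\pi_*\le1. \tag{13}$$

Such a step multiplies $\mu$ and $\nu$ by $1-\lambda_i$. It then adds the mass $\lambda_i$ to each of them, at indices occurring in $G$.

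A *complete round* is a block of consecutive steps of a phase that ends as soon as its new gradients $g_{i+1}$ have shown all $K$ first indices. A block whose new gradients miss some first index is an *incomplete round*. For a round, let $\Lambda=\sum\lambda_i$. One prime marks a value at its beginning, and two primes a value at its end.

LEMMA 3. *There are constants $\zeta_0>0$, $C_1\ge1$ and $\rho\in(0,1)$ such that every round of early iterates with $\|s'\|\le\zeta_0$ satisfies*

$$\Lambda\le C_1(\|\sigma'\|+\eta^2).$$

*If the round is complete, then also $\|\sigma''\|\le\max\{\rho\|\sigma'\|,\ C_1\eta^2\}$.*

Proof. Take $\zeta_0\le\pi_*/4$, and let $\omega$ be the largest $\lambda_i$ in the round. Say that a step *uses* $l$ if $l$ is the first index of a gradient $g'$ covered by (12). For such a gradient,

$$\langle g',s\rangle=c_l\sigma_l+\eta^2\nu_j ,$$

where $c_l=1$ for Rule II and $c_l=2(1-\pi_l)\ge2/3$ for Rule I. By (12) and (13), both before and after a step that uses $l$ we have

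$$|\sigma_l|\le\bar\omega:=C(\omega+\eta^2).$$

By (13), we can choose $\zeta_0$ so small that $K\bar\omega\le\pi_*/2$.

Remove from the round its first $q-1$ steps and its last step. Call the remaining block $I$, and put $\Lambda_I=\sum_{i\in I}\lambda_i$. The steps of $I$ involve only gradients obtained in this round before its last step. Hence some first index is not used in $I$.

Let $l$ be an index that is used in $I$. The mass added to $\mu_l$ at step $i$ equals $\mu_{i+1,l}-\mu_{i,l}+\lambda_i\mu_{i,l}$. From the first use of $l$ onwards we have $\mu_{i,l}\le\pi_l+\bar\omega$, because $\mu_l$ grows only when $l$ is used. Summing from the first to the last use, we find that $l$ receives at most $2\bar\omega+(\pi_l+\bar\omega)\Lambda_I$ in $I$. Summation over the used indices gives

$$\Lambda_I\le2K\bar\omega+(1-\pi_*/2)\Lambda_I .$$

Thus $\Lambda\le q\omega+\Lambda_I\le C(\omega+\eta^2)$.

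Each step lowers $\|\nu\|^2$ by at most $2\lambda_i$, and $\|s\|$ never increases. Apply (11) and (13) to a step with $\lambda_i=\omega$. This gives

$$c\omega^2\le\|s'\|^2-\|s''\|^2+\eta^4\le\|\sigma'\|^2-\|\sigma''\|^2+2\eta^2\Lambda+\eta^4 .$$

Combining this with the bound on $\Lambda$, and absorbing $2\eta^2\Lambda$ by Young's inequality, we obtain

$$c\Lambda^2\le\|\sigma'\|^2-\|\sigma''\|^2+C\eta^4. \tag{14}$$

This proves the first assertion.

In a complete round every $l$ is used, so $|\sigma'_l|\le\bar\omega+\Lambda\le C(\Lambda+\eta^2)$ for all $l$. Now (14) yields $\|\sigma''\|^2\le(1-c)\|\sigma'\|^2+C\eta^4$, which implies the second assertion. ∎

We can now fix the dimension. Choose $\zeta\in(0,\zeta_0]$ with $2C_1\zeta/(1-\rho)\le m_2/128$. By (11), $\|s\|^2$ falls by at least $c\zeta^4-\eta^4$ per step while $\|s\|>\zeta$. Hence there is a constant $N_0$, independent of $d$, such that $\|s_i\|\le\zeta$ at all early iterates with $i\ge N_0$. Put

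$$\theta=\frac1{64(N_0+q+1)},\qquad d=\Big\lceil\frac{24}{m_2\theta}\Big\rceil. \tag{15}$$

The next two lemmas show that a short direction can be reached only through very small steps, and that the error cannot be halved without one.

LEMMA 4. *Suppose that a phase reaches an early point $x_N$ with $\|s_N\|^2\le4\theta\eta^2$. Then at least $c\eta^{-2}$ of its steps $i<N$ satisfy*

$$\psi(u_i)\le2^{-c/\eta^2},\qquad\tau_i\le2^{-c/\eta^2}.$$

*If $\psi(u_i)\ne0$ for all $i<N$, these steps can be chosen with $\tau_i>0$.*

Proof. We have $\|\nu_N\|^2\le4\theta$. Since $\nu_i$ has at most $i+1$ nonzero coordinates, it follows that $N>N_0$. Divide the steps $N_0,\dots,N-1$ into successive rounds, all complete except possibly the last.

*(a) The transient part.* Call a round *steady* if $\|\sigma'\|\le C_1\eta^2$. By Lemma 3, all rounds after a steady one are steady. There is a constant $C_2$ such that, in every steady round,

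$$\Lambda\le C_2\eta^2,\qquad\|\sigma_i\|\le C_2\eta^2\ \text{ at each step}. \tag{16}$$

Let $i_1$ be the beginning of the first steady round, or $N$ if there is none. The rounds before $i_1$, numbered $t=0,1,\dots$, satisfy $\|\sigma'\|\le\rho^t\zeta$ and $\Lambda\le2C_1\|\sigma'\|$. Therefore

$$\sum_{N_0\le i<i_1}\lambda_i\le m_2/128. \tag{17}$$

*(b) A coordinate of small weight becomes maximal.* Let $J$ consist of

- the support of $\nu_{N_0}$,
- the second indices of the last $q$ gradients up to and including $g_{i_1}$,
- all other $j$ with $\nu_{i_1,j}\ge m_2\theta/2$.

By (17), there are at most $1/(64\theta)$ indices of the third kind. Hence $|J|\le1/(32\theta)$. Also by (17), $\nu_{i_1}$ has mass at least $1/2$ on $J$. This remains true for $\nu_i$ as long as the new gradients have their second indices in $J$, and during that time $\|\nu_i\|^2\ge1/(4|J|)\ge8\theta$.

Since $\|\nu_N\|^2\le4\theta$, there is a first $i_2\in(i_1,N]$ for which $g_{i_2}$ has a second index $j_0\notin J$. Then $j_0$ is a maximal coordinate of $w_{i_2}$, and

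$$\|\nu_{i_2-1}\|^2\ge8\theta,\qquad\nu_{i_2-1,j_0}\le m_2\theta/2 .$$

*(c) This situation persists.* Define

$$r_i=\min\{\nu_{i,j}:\ w_{i,j}=\max_kw_{i,k}\},$$

and let $j$ attain this minimum. If $\nu_{i,k}>r_i$, monotonicity of rounding gives

$$w_{i+1,k}=\mathrm{fl}(w_{i,k}-\tau_i\eta\nu_{i,k})\le\mathrm{fl}(w_{i,j}-\tau_i\eta\nu_{i,j})=w_{i+1,j}.$$

So some maximal coordinate $k$ of $w_{i+1}$ has $\nu_{i,k}\le r_i$. Hence $r_{i+1}\le r_i+\lambda_i$.

For $i\ge i_2$ put $S_i=\lambda_{i_2-1}+\dots+\lambda_{i-1}$. Then $r_i\le m_2\theta/2+S_i$ and $\|\nu_i\|^2\ge8\theta-2S_i$. In particular $S_N\ge2\theta$. As long as $S_i\le m_2\theta/2$, we have

$$r_i\le m_2\theta,\qquad\|s_i\|^2\ge7\theta\eta^2. \tag{18}$$

By (16), the round containing step $i_2-1$ is therefore followed by

$$T=\lfloor m_2\theta/(2C_2\eta^2)\rfloor-1$$

complete rounds throughout which (18) holds.

*(d) Each of these rounds contracts $\psi$.* By (3), step $i$ lowers $\max_jw_j$ by at most $2\tau_i\eta r_i$. So (4) and (18) give

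$$\psi(u_i)-\psi(u_{i+1})\ge5m_2\theta\eta^2\tau_i. \tag{19}$$

Consider a least coordinate of $v=u-u^*$ at the beginning of one of the $T$ rounds. The round is complete, so this coordinate is a greatest one at some iterate of the round. By (8), (3), (16) and (19), with sums taken over the round,

$$\psi'\le2\sum\|u_{i+1}-u_i\|_\infty\le4C_2\eta^2\sum\tau_i\le\frac{4C_2}{5m_2\theta}(\psi'-\psi''). \tag{20}$$

Thus $\psi''\le(1-c)\psi'$. By Lemma 1 and (8), $\psi\le M$ at early iterates. Hence $\psi\le2^{-c/\eta^2}$ throughout the last $\lfloor T/2\rfloor$ rounds. After a decrease of $c$, (19) gives the same bound for their step sizes.

Select one step from each of these rounds. If $\psi'>0$, then (20) shows that the round contains a step with $\tau_i>0$. ∎

LEMMA 5. *As long as all line searches are made with $\|s\|^2\ge\theta\eta^2$, the points they produce are early.*

Proof. By induction, the directions used so far have the form (9). By (3), a step lowers the mean of the coordinates of $w$ by at most $2\tau\eta/d$. By (4), the sum of the step sizes is at most $3/(2m_2\theta\eta)$. So the mean stays at least $1-3/(m_2\theta d)\ge7/8$. Hence $f\ge F\ge7\eta/8>f(x^0)/2$. ∎

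## 3. Word length of the algorithms

THEOREM 1. *Fix $m_1,m_2,\beta,q$ and one of Rules I and II. For all sufficiently small $\eta$, the function (7), whose numbers of variables and pieces do not depend on $\eta$, has the following properties.*

*(i) For every $x^0\in U$, we have $c/\eta\le\kappa\le C/\eta$.*

*(ii) For any $\mathbb F$, every run from $U\cap\mathbb F^n$ that halves the error first makes at least $c\kappa^2$ line searches with $\tau\le2^{-c\kappa^2}$.*

*(iii) In a $B$-bit format with $B\le c\kappa^2$, no run from $U\cap\mathbb F^n$ halves the error, however long it is.*

Proof. We have $1/3\le L\le2$, $1\le D\le3M\sqrt n$ and $\eta\le E\le3\eta/2$. This gives (i).

If a run halves the error, then by Lemma 5 it makes a line search from an early point with $\|s\|^2<\theta\eta^2$. Lemma 4 applies to that phase and gives (ii).

Lemma 4 also gives an early iterate with $\psi(u)\le2^{-c/\eta^2}$. By Lemma 1, the coordinates of $u$ are at least $M/2\ge1$. In either $B$-bit format they are therefore multiples of $2^{-B}$. The first two coordinates of $u^*$ differ by $1/3$, so (8) yields

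$$\psi(u)\ge\pi_*|v_1-v_2|\ge\pi_*2^{-B}/3 .$$

Comparing the two bounds proves (iii). ∎

The box $U$ contains representable points as soon as $B\ge\log_2\kappa+C$. Taking $\eta=C/\sqrt B$, we obtain for every large $B$ a problem on which the error never falls below $cLD/\sqrt B$.

The next statement concerns the method of [7] itself, with phases numbered from $k=1$. Its line search doubles the trial step until a bracket is found and then subdivides the bracket. We take the subdivision point to be the midpoint.

COROLLARY. *Apply the method of [7] to (7) in exact arithmetic, starting each line search from the same trial value $\bar\tau$. For all sufficiently small $\eta$ and almost every $x^0\in U$, halving the error takes at least $c\kappa^2$ subgradients and $c\kappa^4$ function values, whatever the sequence $\{\delta_k\}$.*

*If $\delta_k=k^{-p}$ with $0<p<1$, it takes at least $c\kappa^{2+1/p}$ subgradients and $c\kappa^{4+1/p}$ function values. Here $c$ and the bound on $\eta$ may also depend on $\bar\tau,\delta,p$.*

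Proof. Only countably many directions can be formed from the gradients of the pieces by the dilations of [7]. All step sizes are rational multiples of $\bar\tau$. So, while $f$ is differentiable at the iterates, their displacements from $x^0$ lie in a fixed countable set. It follows by induction that, for almost every $x^0$, $f$ is differentiable at all iterates. In particular, $\psi\ne0$ at the early ones.

A line search that ends with $0<\tau\le2^{-c/\eta^2}$ takes at least $\log_2(\bar\tau/\tau)$ function values. Hence each phase covered by Lemma 4 costs at least $c\eta^{-2}$ subgradients and $c\eta^{-4}$ function values. By Lemma 5, at least one such phase is needed.

Now let $\delta_k=k^{-p}$. By (6) and Lemma 5, all phases with $\delta_k^2\ge\theta\eta^2$ consist of early iterates. At least $c\eta^{-1/p}$ of these indices $k$ also satisfy $\delta_k^2\le4\theta\eta^2$.

Since $f(x^0)\le3\eta/2$, only $O(1/\eta)$ phases follow a decrease of $f$ greater than $4\theta\eta^2$. By Lemma 1, only $O(1)$ early phases are ended by the tests involving $\delta$. As $1/p>1$, at least $c\eta^{-1/p}$ phases remain. Each ends with $\|s\|^2\le4\theta\eta^2$, so Lemma 4 covers it. ∎

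The numerical example of [7] uses $p=1/2$, for which the exponents are 4 and 6.

We turn to upper bounds. From now on $f$ is any maximum of $P$ affine functions that satisfies (2), and $\mathbb F=2^{-B}Z$. The constants depend only on $m_1,m_2$. Let $r(x)$ be the distance from $x$ to the nearest hyperplane on which two pieces with different gradients agree.

THEOREM 2. *If $r(x^0)>0$ and*

$$B\ge C\kappa^2\log P+\log_2\big(\sqrt n/r(x^0)\big),$$

*then, under either rule, there is a run that halves the error within $C\kappa^2$ line searches.*

Proof. Restart exactly when $\|s\|\le\varepsilon:=E/(8D)=L/(8\kappa)$. Let $h$ be the shortest vector of $[s,g]$. Both rules allow us to choose $s_+\in[h,g]$ with

$$\|s\|^2-\|s_+\|^2\ge\tfrac12(\|s\|^2-\|h\|^2)\ge\tfrac12\|s-h\|^2 .$$

With this choice, $\langle g_i,s_i\rangle\ge\|s_i\|^2$ for all $i$.

*(a) The number of phases.* As in [4], form an affine minorant $\ell_i$ of $f$ with gradient $s_i$, by combining the pieces with the same weights as their gradients. By (3) and (4),

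$$\ell_i(x_{i+1})\ge\ell_i(x_i)-2\tau_i\|s_i\|^2\ge\ell_i(x_i)-\frac2{m_2}\big(f(x_i)-f(x_{i+1})\big).$$

The new piece equals $f$ at $x_{i+1}$, so $\ell_{i+1}(x_{i+1})\ge\ell_i(x_{i+1})$. If the phase ends at $x_N$, then

$$\min f\ge\ell_N(x_N)-\varepsilon D\ge f(x_0)-\frac2{m_2}\big(f(x_0)-f(x_N)\big)-\frac E8. \tag{21}$$

A phase that starts with error greater than $E/2$ therefore lowers $f$ by at least $m_2E/8$. Hence $\lceil4/m_2\rceil$ phases suffice.

*(b) The length of a phase.* Put $y_i=\langle s_i-g_{i+1},s_i\rangle/\|s_i\|^2$, so that $1-m_1\le y_i\le9\kappa$. We have

$$\|s-h\|=\min\Big\{\frac{y_i\|s\|^2}{\|s-g\|},\ \|s-g\|\Big\}\ge\frac{y_i\|s\|^2}{2L}.$$

Each step except the last of its phase thus raises $\|s\|^{-2}$ by at least $y_i^2/(8L^2)$, and leaves it below $\varepsilon^{-2}$. Together with (a), this gives

$$\sum y_i^2\le C\kappa^2 \tag{22}$$

over all steps until the error is halved. In particular, there are at most $C\kappa^2$ steps.

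*(c) The choice of steps.* Let the current point $x$ satisfy $r(x)>0$. Put $m=(m_1+m_2)/2$ and

$$Q(\tau)=\frac{f(x)-f(x-\tau s)}{\tau\|s\|^2}.$$

This function is continuous and nonincreasing. It is at least 1 for $\tau\|s\|\le r(x)$, and negative for large $\tau$. Take $\tau'<\tau''$ with $Q(\tau')=m_1$ and $Q(\tau'')=m$.

For $\tau\in[\tau',\tau'']$, every gradient $g$ at $x-\tau s$ satisfies (5), by convexity. Where $Q$ is differentiable,

$$-\tau\,\frac{dQ}{d\tau}=Q-\frac{\langle g,s\rangle}{\|s\|^2}\le y:=\frac{\langle s-g,s\rangle}{\|s\|^2}.$$

Integrate with respect to $d\tau/\tau$. It follows that some piece is active on a subinterval of logarithmic length at least $(m_1-m)/(Py)$, where $y$ is the value for that piece.

Put $\gamma=(1-m_1)(m_1-m)/(2P^3y)\le1/2$. There are at most $P^2/2$ hyperplanes in the definition of $r$. The signed distance from $x-\tau s$ to each of them is affine in $\tau$, with modulus at least $r(x)$ at $\tau=0$. Its modulus is below $\gamma r(x)$ only on an interval of logarithmic length at most $\ln\frac{1+\gamma}{1-\gamma}\le3\gamma$. These intervals cannot cover our subinterval. We may therefore choose $\tau$ in it with $r(x-\tau s)\ge\gamma r(x)$.

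Rounding moves this point by at most $\sqrt n\,2^{-B}$. Suppose that

$$\sqrt n\,2^{-B}\le c\,r(x)/(P^3\kappa) \tag{23}$$

with a sufficiently small $c$. Then the rounded point $x_+$ has the same gradient, and $r(x_+)\ge\gamma r(x)/2$. It also satisfies (4), since the unrounded point does so with a margin of at least $(m-m_2)r(x)\varepsilon$.

By (22), $\sum\log_2(2/\gamma_i)\le C\kappa^2\log P$ for as long as the construction continues. Hence $r(x)\ge r(x^0)2^{-C\kappa^2\log P}$ at every iterate. The assumption on $B$, with a sufficiently large constant, now gives (23) at each step by induction. ∎

For the function (7), the box $U$ contains balls of radius $c\eta$ on which $r\ge c\eta$. From such starting points, the least fixed-point word length that permits halving the error is therefore $\Theta(\kappa^2)$.

The next result identifies the absence of null steps as the cause. It uses trial steps of fixed length, as in [11].

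THEOREM 3. *Keep the restart test and the updates from the proof of Theorem 2, but replace Step 2 as follows. Put $\tau=E/(32L\|s\|)$ and $z=\mathrm{fl}(x-\tau s)$. If $z$ satisfies (4), move to $z$ and keep $s$. Otherwise stay at $x$ and update $s$ with a gradient at $z$. If*

$$B\ge\log_2\big(C\sqrt n\,\kappa^2/D\big),$$

*this method halves the error with at most $C\kappa^2$ function values and gradients.*

Proof. We have $\tau\|s\|^2\ge E/(256\kappa)$. So there are at most $256\kappa/m_2$ moves.

If $z$ is rejected and $g$ is a gradient at $z$, then $\langle g,x-z\rangle\le f(x)-f(z)<m_2\tau\|s\|^2$. By the assumption on $B$,

$$\langle g,s\rangle\le m_2\|s\|^2+L\sqrt n\,2^{-B}/\tau\le m_1\|s\|^2 .$$

Part (b) of the preceding proof now bounds the number of null steps in a phase by $C\kappa^2$.

By (3), $\|x-z\|\le E/(16L)$. The new piece therefore has value at least $f(x)-E/8$ at $x$. By induction, the minorant of part (a) has at the current point $x$ a value of at least

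$$f(x_0)-\frac2{m_2}\big(f(x_0)-f(x)\big)-\frac E8 .$$

Thus (21) holds with $E/4$ in place of $E/8$. Each phase that starts with error greater than $E/2$ still lowers $f$ by at least $m_2E/8$. ∎

Theorem 1 does not cover methods that accumulate their dilations in a matrix, as in [8], or whose memory grows with the dimension. It also requires (4) to hold at the stored points. An implementation that accepts small violations of (4), by design or through errors in $f$, lies outside the model.

## 4. Example

The dimension in (15) is large, because the proof has to exclude every choice of steps and restarts. Within one phase, the effect is already visible for

$$f(u,w_1,w_2)=|u|+\eta\max\{w_1,w_2\},\qquad\eta=0.01 .$$

This function is unbounded below, which plays no part in the calculation. Take $m_1=0.23$ and $m_2=0.17$, as in [7]. Use exact arithmetic and Rule II with $q=1$, $b=0$, starting from $(1,2,1)$. We allow any steps that satisfy (4) and (5) and end at points of differentiability.

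The first line search must end with $-1<u<0$ and $w_1>w_2$. It gives $s_1=(0,\eta,0)$. The second leaves $u$ unchanged and must end with $w_2>w_1$.

For $i\ge2$ write $s_i=(\sigma_i,\eta(1-r_i),\eta r_i)$. While $r_i\le0.06$, the coordinate $w_2$ remains the larger one. The identity $\langle g_i,s_i\rangle=\|s_i\|^2$ gives

$$|\sigma_i|=\|s_i\|^2-\eta^2r_i\le\eta^2 .$$

Condition (5) forces $u$ to change sign, so $\tau_i|\sigma_i|=|u_i|+|u_{i+1}|$. With $z_i=\eta^2r_i/\|s_i\|^2<0.07$, condition (4) becomes

$$|u_{i+1}|\le\frac{1-m_2}{1+m_2-2z_i}\,|u_i|<0.81\,|u_i| .$$

The new gradient receives the weight $2|\sigma_i|/\|s_i-g_{i+1}\|^2\le2\eta^2$. Since $r_2\le\eta^2$, we have $r_i\le0.06$ for $2\le i\le301$. Therefore

$$|u_{302}|<0.81^{300}<10^{-27}.$$

During these steps $\|s_i\|$ stays between $0.0094$ and $0.01$. If the kink is translated to $u=1/3$, the later iterates lie far closer to it than double precision can resolve. For $\eta=0.001$, the same calculation gives $|u_{30002}|<10^{-2745}$.
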